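# Growth factors of random butterfly matrices: complete pivoting and the nonsimple ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peca-Medlin and Trogdon found the distribution of the growth factors of Haar-butterfly matrices under Gaussian elimination with no, partial and rook pivoting. We extend their theorem to complete pivoting and to butterfly matrices that are not Kronecker products. With complete pivoting, a Haar-butterfly matrix almost surely has the same max-norm growth factor as with partial pivoting, however ties are broken. This was known only for sorted angles. For nonsimple scalar butterfly matrices, we prove limit laws for three standard growth factors under partial pivoting, and we find their exact orders without pivoting. We also disprove a conjecture of Gunawan, Peca-Medlin and Zhong that the partial pivoting growth of these matrices is almost surely attained in the final triangular factor.

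## 1. Introduction and background

Random butterfly matrices are orthogonal matrices of order $N=2^n$ that can be applied to a vector in $\mathcal O(Nn)$ operations. Parker [9] proposed multiplying a linear system by them so that Gaussian elimination (GE) can proceed without pivoting. The accuracy of the outcome depends on the growth factor, and the first case to understand is that of the butterfly matrix itself.

Peca-Medlin and Trogdon settled this case for Haar-butterfly matrices, which are Kronecker products of $n$ independent uniform plane rotations. Their theorem covers GE with no pivoting (GENP), partial pivoting (GEPP) and rook pivoting (GERP). The three growth factors are defined in Section 1.3.

**Theorem 1.1** ([11]). *Let $B$ be a Haar-butterfly matrix of order $2^n$ and let $X$ be standard Cauchy. Let $Y_j$ be iid, distributed as $|X|$ for GENP and as $|X|$ conditioned on $|X|\le1$ for GEPP and GERP. Then*
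$$\rho(B)\sim\prod_{j=1}^n(1+Y_j^2),\quad \rho_o(B)\sim\prod_{j=1}^n\Big(1+\frac{2Y_j^2}{1+Y_j}\Big),\quad \rho_\infty(B)\sim\prod_{j=1}^n\big(1+\max(Y_j,Y_j^2)\big).$$
*No pivoting strategy gives a smaller $\rho(B)$ than GEPP.*

The proof needs the triangular factors to be Kronecker products. This can fail under complete pivoting (GECP), a case left open in [11]. It also fails for nonsimple butterfly matrices, whose two recursive halves are sampled independently. We treat both cases.

### 1.1. Overview of results

Section 2.1 adds GECP to Theorem 1.1. The formula for $\rho$ holds under every tie-breaking rule. The formulas for $\rho_o$ and $\rho_\infty$ hold under one natural rule and are upper bounds under all others (Theorem 2.1).

Section 2.2 treats the nonsimple scalar ensemble. Theorems 2.3 and 2.4 give the orders in Table 1. Each growth factor lies within a bounded factor of its order, in probability, and under GEPP the ratio converges in distribution.

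| | $\rho$ | $\rho_o$ | $\rho_\infty$ |
|---|---|---|---|
| GEPP | $N^{0.278}\,n^{-0.126}$ | $N^{0.358}$ | $N^{0.555}\,n^{-0.155}$ |
| GENP | $N^{5.72}\,n^{-4.8}$ | $N^{3.27}\,n^{-2.4}$ | $N^{5.13}\,n^{-4.5}$ |

*Table 1. Growth of nonsimple scalar butterfly matrices. The exponents are rounded values of the exact expressions in Section 2.2.*

The main step in the proof of Theorem 1.1 is that the largest entry met during elimination lies in the final factor $U$. Theorem 2.5 shows that this fails for the nonsimple ensemble. Appendix A collects the probabilistic tools, and the proofs are in Appendices B and C.

### 1.2. Notation and preliminaries

Arithmetic is exact. We write $\|A\|_{\max}$ for the largest modulus of an entry, $\|A\|_\infty$ for the largest absolute row sum, and $|A|$ for the entrywise modulus. Rows and columns of a matrix of order $2^n$ are indexed by binary words of length $n$, in lexicographic order. A word $u$ has length $|u|$, and $u|k$ is its prefix of length $k$.

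Equality and convergence in distribution are written $\sim$ and $\Rightarrow$. For positive random sequences, $X_n\lesssim Y_n$ means that $X_n/Y_n$ is bounded in probability, and $X_n\asymp Y_n$ means $X_n\lesssim Y_n\lesssim X_n$. The constant $C$ may change from line to line.

### 1.3. Growth factors

Suppose GE produces $PAQ=LU$ through the intermediate matrices $A^{(1)}=A,\dots,A^{(N)}=U$. The trailing block still to be eliminated is the *active matrix*. Put $\Gamma(A)=\max_k\|A^{(k)}\|_{\max}$. As in [11],
$$\rho(A)=\frac{\|L\|_{\max}\,\Gamma(A)}{\|A\|_{\max}},\qquad \rho_o(A)=\frac{\||L||U|\|_\infty}{\|A\|_\infty},\qquad \rho_\infty(A)=\frac{\|L\|_\infty\|U\|_\infty}{\|A\|_\infty}.$$

#### 1.3.1. Previous results on growth factors of random matrices

Trefethen and Schreiber [12] studied average-case growth through experiments and statistical models. Rigorous results now exist for Haar orthogonal matrices [5] and Gaussian matrices [6, 13].

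Two papers after [11] are closest to this one. Peca-Medlin [10] proved that GECP and GEPP agree on a Kronecker product of rotations when the factors are sorted by angle and ties are broken in column-major order. A Haar-butterfly matrix is sorted in this way with probability $1/n!$. Other orderings are studied there by experiment.

Gunawan, Peca-Medlin and Zhong [4, Proposition 4] gave a recursion for the GEPP factors of a nonsimple scalar butterfly matrix, which is our starting point for that ensemble. They left its growth factor open. On the basis of experiments, they conjectured that $\Gamma(B)=\|U\|_{\max}$ almost surely (a.s.) [4, Section 3.3.1].

### 1.4. Random butterfly matrices

Let
$$R(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.$$
Attach an angle $\theta_u$ to every finite binary word $u$, viewed as a vertex of the binary tree. Given $n$, put $B[u]=1$ for $|u|=n$ and
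$$B[u]=(R(\theta_u)\otimes\mathbf I)\,(B[u0]\oplus B[u1])\qquad(|u|<n).$$
Then $B=B[\varnothing]$ is a *scalar butterfly matrix*. If the angles are iid uniform on $[0,2\pi)$, we write $B\sim\mathrm B(N,\Sigma_S)$. This is the nonsimple ensemble, defined here for all $n$ on one probability space. Using a single uniform angle for each generation gives instead the Haar-butterfly ensemble $\mathrm B_s(N,\Sigma_S)$.

For any quantity $X$ built from the angles, $X[u]$ is its analogue for the subtree rooted at $u$. The angles $\theta_u$ with $|u|<k$ generate the $\sigma$-field $\mathcal F_k$.

## 2. Growth factors of random scalar butterfly matrices

### 2.1. Haar-butterfly matrices with complete pivoting

Ties cannot be ignored here: the first GECP search already finds $N$ entries of maximal modulus.

**Theorem 2.1.** *Let $B=\bigotimes_{j=1}^nR(\theta_j)$. Suppose the numbers $t_j=\min(|\tan\theta_j|,|\cot\theta_j|)$ are distinct and lie in $(0,1)$. Using GECP with any choices among tied candidates,*
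$$\rho(B)=\prod_{j=1}^n(1+t_j^2),\qquad \rho_o(B)\le\prod_{j=1}^n\Big(1+\frac{2t_j^2}{1+t_j}\Big),\qquad \rho_\infty(B)\le\prod_{j=1}^n(1+t_j).$$
*Equality holds throughout if each tie goes to the candidate whose column comes first in the input matrix.*

*In particular, for $B\sim\mathrm B_s(N,\Sigma_S)$, all three GEPP laws of Theorem 1.1 hold for GECP with this rule. The law and the minimality of $\rho(B)$ hold with every rule.*

*Proof sketch.* Write $B$, up to permutations and signs, as $A\otimes R$, where $R$ has the largest $t_j$. After GECP chooses an entry in a $2\times2$ block, its next pivot is forced to be the opposite entry of that block. The two steps together perform one GECP step on $A$. See Appendix B.

**Remark 2.2.** The rule does affect $\rho_\infty$. For $n=2$, entering the two pivot blocks at different diagonal positions gives $\rho_\infty=1+t_1+t_2<(1+t_1)(1+t_2)$. This is consistent with the floating-point experiments in [11], where GECP gave smaller $\rho_\infty$ than GEPP.

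### 2.2. Nonsimple butterfly matrices

Products over Kronecker factors are now replaced by products along paths in the tree. A pair $w=(w_0,w_1)$ of a.e. positive functions of an angle defines a *cascade*
$$w(u)=\prod_{j=1}^{|u|}w_{u_j}(\theta_{u|j-1}),\qquad M_n(w)=\max_{|u|=n}w(u).$$
For uniform $\theta$, define
$$m_w(p)=\mathbb E\big[w_0(\theta)^p+w_1(\theta)^p\big],\qquad v_w=\min_{p>0}\frac{\ln m_w(p)}p.$$
Let $\lambda_w$ be the minimizer, and put
$$a_n(w)=e^{v_wn}(n+1)^{-3/(2\lambda_w)}.$$
With $\hat w(u)=w(u)^{\lambda_w}/m_w(\lambda_w)^{|u|}$, let
$$Z_w=-\lim_{n\to\infty}\sum_{|u|=n}\hat w(u)\ln\hat w(u)$$
be the limit of the derivative martingale. Appendix A shows that these objects exist wherever we use them.

Let $\kappa=\max(|\cos\theta|,|\sin\theta|)$. Let $c$ be the modulus of the first pivot of $R(\theta)$, so $c=|\cos\theta|$ for GENP and $c=\kappa$ for GEPP. We need the cascades
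$$b=(\kappa,\kappa),\quad r=(|\cos\theta|,|\sin\theta|),\quad d=(\kappa,1/c),\quad f=(\kappa/c,1),\quad g=(1,1/c),$$
and the product $fg=(\kappa/c,1/c)$. Finally, set
$$\beta_0=1+\frac{\ln2}\pi,\qquad \beta_1=\frac12+\frac2\pi\ln(2+\sqrt2).$$

**Theorem 2.3.** *Let $B\sim\mathrm B(N,\Sigma_S)$. Let $\mathcal E,\mathcal E'$ be standard exponential variables, independent of each other and of the angles. Using GEPP, as $n\to\infty$,*
$$\frac{a_n(b)}{a_n(d)}\,\rho(B)\Rightarrow C_*\,\frac{(Z_d/\mathcal E)^{1/\lambda_d}}{(Z_b/\mathcal E')^{1/\lambda_b}},\tag{2.1}$$
$$\frac{\rho_o(B)}{\beta_1^n}\to\Omega_o\ \text{ a.s.},\qquad \frac{\rho_\infty(B)}{\beta_0^n\,a_n(g)}\Rightarrow\Omega_\infty\,\mathcal E^{-1/\lambda_g}.\tag{2.2}$$
*Here $C_*\in(0,\infty)$ is a constant, and $\Omega_o,\Omega_\infty$ are functions of the angles that are a.s. positive and finite.*

**Theorem 2.4.** *Let $B\sim\mathrm B(N,\Sigma_S)$. Then GENP succeeds a.s., and*
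$$\rho(B)\asymp\frac{a_n(f)\,a_n(fg)\,a_n(r)}{a_n(b)},\qquad \rho_o(B)\asymp a_n(fg),\qquad \rho_\infty(B)\asymp a_n(f)\,a_n(g).$$

**Theorem 2.5.** *Let $B\sim\mathrm B(N,\Sigma_S)$. There is $\delta>0$ such that:*

1. *using GEPP, $\mathbb P(\Gamma(B)>\|U\|_{\max})\ge\delta$ for every $n\ge8$;*
2. *using GENP, $\Gamma(B)\gtrsim N^\delta\|U\|_{\max}$.*

*Proof sketch.* Although $B$ is not a Kronecker product, each of its columns is one, and so is each row of $L^{-1}P$. Every active matrix is a sum of at most $n+1$ terms built from such vectors. The growth is therefore governed by pairs of paths in the tree. Under GEPP the dominant pairs separate near the leaves, which leaves a single branching random walk with local corrections. Under GENP, pairs that separate at the root already attain the full order. See Appendix C.

#### 2.2.1. Discussion

Table 1 comes from the following approximate values, which are not used in the proofs.

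| $w$ | $b$ | $r$ | $d$ (GEPP) | $g$ (GEPP) | $f$ (GENP) | $g$ (GENP) | $fg$ (GENP) |
|---|---|---|---|---|---|---|---|
| $\lambda_w$ | 26.7 | 5.84 | 8.25 | 9.68 | 0.668 | 0.673 | 0.635 |
| $v_w$ | −0.0184 | −0.0784 | 0.174 | 0.185 | 1.757 | 1.799 | 2.265 |

For Haar-butterfly matrices, $\rho$ is typically about $N^{0.317}$ with GEPP and $N^2$ with GENP [11]. Sampling the halves independently thus lowers $\rho$ with partial pivoting and greatly raises it without pivoting.

The fluctuations also change. The logarithms of the growth factors fluctuate on the scale $\sqrt n$ in Theorem 1.1, but on the scale $1$ here. The histograms in [11] suggested lognormal behavior of $\rho_\infty$ for all butterfly ensembles. The limit of $\rho_\infty$ in (2.2) has an infinite moment of order $\lambda_g$, so it is not lognormal.

Theorem 2.5(1) disproves the conjecture in [4], even asymptotically. The probability obtained from our proof is extremely small, so there is no conflict with the experiments reported there.

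### 2.3. Conclusions

The exact law of $\rho$ for Haar-butterfly matrices is now known under all four standard pivoting strategies. For the nonsimple scalar ensemble, we have limit laws under GEPP and exact orders under GENP. We do not evaluate $C_*$ or prove convergence in distribution under GENP. Rook and complete pivoting for this ensemble, and the diagonal butterfly ensembles of [11], are not treated.

## Appendix A. Branching random walk background

Call a cascade $w$ *admissible* if the minimum defining $v_w$ is attained, $m_w$ is finite near $\lambda_w$, and the law of $w_0$ or $w_1$ has a continuous part. Since $\ln m_w$ is strictly convex, $p^{-1}\ln m_w(p)$ then decreases up to $\lambda_w$ and increases afterwards.

All seven cascades in Section 2.2.1 are admissible. In each case $p^{-1}\ln m_w(p)\to\infty$ as $p\downarrow0$.

- For $f,g,fg$ under GENP, $m_w$ is finite on $(0,1)$ and diverges at $1$. Hence the minimum is attained and $\lambda_w<1$.
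- The other four have a finite essential supremum $w^*$ that carries no atom. Thus $m_w(p)/(w^*)^p\to0$, and $p^{-1}\ln m_w(p)$ tends to $\ln w^*$ from below. Again the minimum is attained.

Also $\lambda_r>2$, because $m_r(p)<1$ exactly when $p>2$. For $0\le h\le n$, the definition of $a_n$ gives
$$a_{n-h}(w)/a_n(w)\le e^{-v_wh}(h+1)^{3/(2\lambda_w)}.\tag{A.1}$$

For admissible $w$, the process $V=-\ln\hat w$ is a nonlattice binary branching random walk with $\mathbb E\sum_{|u|=1}e^{-V(u)}=1$ and $\mathbb E\sum_{|u|=1}V(u)e^{-V(u)}=0$. Finiteness of $m_w$ near $\lambda_w$ implies the moment conditions of [1, 7]. We use the following known results, written multiplicatively.

**Theorem A.1.** *Let $w$ be admissible, and write $\lambda=\lambda_w$ and $a_n=a_n(w)$.*

1. ([1, 2, 3]) *The limit $Z_w$ exists and lies in $(0,\infty)$ a.s. It satisfies $Z_w=\sum_{|u|=k}\hat w(u)Z_w[u]$, and $\mathbb EZ_w^q<\infty$ for $0<q<1$.*
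2. ([7, Proposition 2.1]) *If $0<q<\lambda<p$, then $\sup_n\mathbb E\big(\sum_{|u|=n}(w(u)/a_n)^p\big)^{q/p}<\infty$.*
3. ([7, Theorem 1.1]; see also [8, Fact 1.1]) *The point process $\{w(u)/a_n:|u|=n\}$ converges vaguely in distribution to $\{Z_w^{1/\lambda}\zeta_iD_{ij}\}_{i,j}$. Here $\{\zeta_i\}$ is a Poisson process with mean measure $C_wt^{-\lambda}$ on $(t,\infty)$, for a constant $C_w>0$. The $\{D_{ij}\}_j$ are iid point processes with maximum $1$. These processes and $Z_w$ are independent.*

By part 2, $M_n(w)/a_n$ is tight, so the convergence in part 3 holds on $(0,\infty]$. In particular, we have Aïdékon's theorem [1]:
$$\mathbb P(M_n(w)\le ta_n)\to\mathbb E\exp(-C_wZ_wt^{-\lambda}),\qquad\text{so}\quad M_n(w)\asymp a_n(w).\tag{A.2}$$

The numerator and denominator of $\rho$ depend on the same angles, so we need a joint version. The device of conditioning on the first generations follows [8].

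**Lemma A.2.** *Let $w,w'$ be admissible, with $(\hat w(0),\hat w(1))\ne(\hat w'(0),\hat w'(1))$ with positive probability. Let $\xi$ be $\mathcal F_h$-measurable with values in a compact subset of $(0,\infty)$, and put $Q_n=\max_{|u|=n-h}w(u)\xi[u]$. There is $C_\xi\in(0,\infty)$ such that, for all $t,t'>0$,*
$$\mathbb P\big(Q_n\le ta_n(w),\ M_n(w')\le t'a_n(w')\big)\to\mathbb E\exp\big(-C_\xi Z_wt^{-\lambda_w}-C_{w'}Z_{w'}t'^{-\lambda_{w'}}\big).$$

*Proof.* Write $\lambda=\lambda_w$. The $\xi[u]$ with $|u|=n-h$ are iid and independent of $\mathcal F_{n-h}$. Attaching them as marks in Theorem A.1(3) gives
$$Q_n/a_n(w)\Rightarrow e^{-v_wh}Z_w^{1/\lambda}\max_i\zeta_i\chi_i,\qquad \chi_i=\max_jD_{ij}\xi_{ij}.$$
The $\chi_i$ are iid, positive and bounded. So $\{\zeta_i\chi_i\}$ is Poisson with mean measure $C_w\mathbb E[\chi_1^\lambda]\,t^{-\lambda}$ on $(t,\infty)$. This gives the first marginal, and (A.2) gives the second.

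Fix $k$ and condition on $\mathcal F_k$. For large $n$, the joint event is the intersection over $|u|=k$ of the conditionally independent events $A_u\cap A_u'$, where
$$A_u=\{w(u)Q_{n-k}[u]\le ta_n(w)\},\qquad A_u'=\{w'(u)M_{n-k}(w')[u]\le t'a_n(w')\}.$$
Let $\varphi(x)=\mathbb E\exp(-C_\xi Z_wt^{-\lambda}x)$, and define $\varphi'$ similarly for $w'$. The conditional probabilities of $A_u$ and $A_u'$ tend to $\varphi(\hat w(u))$ and $\varphi'(\hat w'(u))$. For $0<q<1$, Theorem A.1(1) bounds both $1-\varphi(x)$ and $1-\varphi'(x)$ by $Cx^q$.

Any two events satisfy $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le(\mathbb P(A^c)\mathbb P(A'^c))^{1/2}$. Hence, in the limit superior as $n\to\infty$, the conditional probability of the joint event differs from $\prod_u\varphi(\hat w(u))\prod_u\varphi'(\hat w'(u))$ by at most
$$C\sum_{|u|=k}(\hat w(u)\hat w'(u))^{q/2}.$$
This error has mean $C\vartheta(q)^k$, where $\vartheta(q)=\mathbb E\sum_{|u|=1}(\hat w(u)\hat w'(u))^{q/2}$. The strict arithmetic–geometric mean inequality gives $\vartheta(1)<1$, so we may choose $q<1$ with $\vartheta(q)<1$.

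Finally, by Theorem A.1(1), $\prod_u\varphi(\hat w(u))=\mathbb E[\exp(-C_\xi Z_wt^{-\lambda})\mid\mathcal F_k]$. This tends a.s. to $\exp(-C_\xi Z_wt^{-\lambda})$, and likewise for $w'$. Take expectations and let $k\to\infty$. ∎

We also use Hoeffding's maximal inequality. Suppose each of $X_1,\dots,X_M$ has the form $\sum_y\alpha_y\xi_y$, with independent centered $|\xi_y|\le1$ and $\sum_y\alpha_y^2\le\sigma^2$. Then
$$\mathbb E\max_i|X_i|\le\sigma\sqrt{2\ln(2M)}.\tag{A.3}$$
Only the bounds $\mathbb Ee^{tX_i}\le e^{t^2\sigma^2/2}$ are needed. It is therefore enough that each $X_i$ has this form conditionally on some $\sigma$-field, which may depend on $i$.

## Appendix B. Proofs for Section 2.1

A *run* is any sequence of pivot choices allowed by GECP. Call a nonsingular matrix *$\tau$-regular* if every run has two properties:

- each pivot is strictly larger in modulus than the other active entries in its row and column;
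- consecutive pivots satisfy $|p_{k+1}|<\tau|p_k|$.

The next lemma is related to Tornheim's theorem that $A\otimes\sqrt2R(\pi/4)$ is completely pivoted when $A$ is (see [10, Proposition 4]). That theorem exhibits one run. Strict inequalities allow us to describe all runs.

**Lemma B.1.** *Let $R=R(\phi)$ with $0<\phi<\pi/4$, let $c=\cos\phi$, and let $A$ be $c^{-2}$-regular. Every run on $A\otimes R$ follows a run on $A$ in this sense: if the $k$th pivot $p_k$ of $A$ is at $(i,j)$, then steps $2k-1$ and $2k$ use the two diagonal positions of block $(i,j)$, in either order. The two pivots are $cp_k$ and $p_k/c$. Moreover, $A\otimes R$ is $\tau$-regular for every $\tau>c^{-2}$.*

*Proof.* Put $s=\sin\phi<c$. Suppose the active matrix is $S\otimes R$, where $S$ is an active matrix of a run on $A$. The next pivot is a diagonal entry of a block $(i,j)$ for which $p=S_{ij}$ has maximal modulus. It strictly dominates its row and column, because $p$ does so in $S$ and $s<c$.

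Interchanging the two indices of $R$ only changes the sign of $s$. We may therefore assume that the pivot is at position $(0,0)$ of its block. Let $T=S_{:,j}S_{i,:}/p$ and $S'=S-T$, and let $E=\operatorname{diag}(0,1)$. The step subtracts $T\otimes(R-c^{-1}E)$ and leaves
$$S'\otimes R+c^{-1}T\otimes E,\tag{B.1}$$
where eliminated rows and columns are kept as zeros.

The number $\|S'\|_{\max}$ is zero or is the modulus of the next pivot in a run on $A$. Hence all entries of (B.1) outside the positions $(1,1)$ of the blocks have modulus at most $c\|S'\|_{\max}<|p|/c$. The entries at positions $(1,1)$ form the matrix
$$cS'+c^{-1}T=cS+(s^2/c)\,T.$$
Its $(i,j)$ entry is $p/c$. All its other entries are strictly smaller in modulus, since regularity gives $|T_{i'j'}|<|p|$ for $(i',j')\ne(i,j)$.

So the next pivot is forced. Row $i$ and column $j$ of $S'$ vanish, so this step subtracts exactly $c^{-1}T\otimes E$ and leaves $S'\otimes R$. This completes the induction. The successive pivot ratios have moduli $c^{-2}$ and $c^2|p_{k+1}/p_k|<1$, which gives the last claim. ∎

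*Proof of Theorem 2.1.* Row and column permutations and sign changes carry runs to runs and preserve the three growth factors. A row swap and sign changes turn $R(\theta_j)$ into $R(\phi_j)$ with $\tan\phi_j=t_j$. Reordering Kronecker factors is also a permutation of rows and columns. We may thus assume $B=R(\phi_1)\otimes\dots\otimes R(\phi_n)$ with $0<\phi_1<\dots<\phi_n<\pi/4$.

Starting from the matrix $[1]$, Lemma B.1 applies to each factor in turn. In every run, the pivots are the numbers $\prod_j(\cos\phi_j)^{\pm1}$. Under GECP, $\Gamma$ is the largest pivot modulus and $\|L\|_{\max}=1$. Therefore $\rho(B)=\prod_j\sec^2\phi_j=\prod_j(1+t_j^2)$.

For the other two factors, consider one application of Lemma B.1. Let $\mathbf l_k$ and $\mathbf u_k^T$ be the $k$th column of $L$ and the $k$th row of $U$ for the run on $A$, with entries in input order. By the proof of the lemma, steps $2k-1$ and $2k$ contribute the columns $\mathbf l_k\otimes L_{(k)}$ and the rows $\mathbf u_k^T\otimes U_{(k)}$. Here $R=L_{(k)}U_{(k)}$ comes from one of the two runs on $R$. Up to signs and an interchange of the two input indices, these factors are
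$$L_R=\begin{bmatrix}1&0\\-s/c&1\end{bmatrix},\qquad U_R=\begin{bmatrix}c&s\\0&1/c\end{bmatrix}.$$
Take absolute row sums. Each of $\|L\|_\infty$, $\|U\|_\infty$ and $\||L||U|\|_\infty$ for $A\otimes R$ is at most the product of its values for $A$ and for $R$. Equality holds if the same run on $R$ is used for every $k$. With $t=s/c$, we have $\rho_o(R)=1+2t^2/(1+t)$ and $\rho_\infty(R)=1+t$. Since $\|A\otimes R\|_\infty=\|A\|_\infty\|R\|_\infty$, the upper bounds follow.

Now use the stated tie rule. The two candidates in a block have input column indices that differ only in the bit belonging to $R$. So the candidate with that bit equal to $0$ always wins. Among such candidates, deleting this bit preserves the order of the columns, so the induced run on $A$ obeys the same rule. Equality follows by induction.

For Haar-butterfly matrices the $t_j$ are iid with density $4/(\pi(1+t^2))$ on $(0,1)$. They are a.s. distinct and have the law of the $Y_j$ for GEPP. ∎

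## Appendix C. Proofs for Section 2.2

### C.1. The factors and the intermediate matrices

This subsection applies to both GENP and GEPP. We discard the null set on which some angle is a multiple of $\pi/4$.

Let $P_RR=L_RU_R$ be the factorization of $R=R(\theta)$, and let $s=\sqrt{1-c^2}$. Denote the columns of $R$ by $\mathbf b_0,\mathbf b_1$, the columns of $F_R=P_R^TL_R$ by $\mathbf f_0,\mathbf f_1$, and the rows of $F_R^{-1}$ by $\mathbf g_0^T,\mathbf g_1^T$. Listing the coordinate of the pivot row first, we have
$$\mathbf f_0=(1,l),\quad\mathbf f_1=(0,1),\quad\mathbf g_0=(1,0),\quad\mathbf g_1=(-l,1),\quad |U_R|=\begin{bmatrix}c&s\\0&1/c\end{bmatrix},$$
where $|l|=s/c$. For a word $u$, put $\mathbf b_u=\bigotimes_{j=1}^{|u|}\mathbf b_{u_j}(\theta_{u|j-1})$, and define $\mathbf f_u,\mathbf g_u$ in the same way. Then
$$\|\mathbf b_u\|_\infty=b(u),\qquad\|\mathbf f_u\|_\infty=f(u),\qquad\|\mathbf g_u\|_2=g(u).$$

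The following is the recursion of [4, Proposition 4], written along paths.

**Lemma C.1.** *Elimination gives $PB=LU$, where $B$ has columns $\mathbf b_x$, $F=P^TL$ has columns $\mathbf f_x$, and $G=F^{-1}$ has rows $\mathbf g_x^T$, for $|x|=n$. In particular,*
$$U_{xy}=\mathbf g_x^T\mathbf b_y,\qquad\|B\|_{\max}=M_n(b),\qquad\|L\|_{\max}=M_n(f).$$

*Proof.* Use induction on $n$. Put $F=(F_R\otimes\mathbf I)(F[0]\oplus F[1])$ and $P=(P[0]\oplus P[1])(P_R\otimes\mathbf I)$. Then
$$PF=\begin{bmatrix}L[0]&\mathbf 0\\ l\,P[1]F[0]&L[1]\end{bmatrix},\qquad F^{-1}B=\begin{bmatrix}\pm c\,U[0]&\pm s\,G[0]B[1]\\\mathbf 0&\pm c^{-1}U[1]\end{bmatrix}.$$
These are unit lower triangular and nonsingular upper triangular, respectively. For GENP we have $P=\mathbf I$. For GEPP all multipliers have modulus less than $1$, so each pivot is the unique largest entry of its active column. ∎

For words $x,y$ of equal length, write
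$$\langle x,y\rangle_u=\big|\mathbf g_x[u0]^T\,\mathbf b_y[u1]\big|.$$

**Lemma C.2.** *Fix $u$ and a word $x$ of length $j$. Given the angles in the subtree at $u0$, the family $\big(\langle x,y\rangle_u/g[u0](x)\big)_{|y|=j}$ has the law of $(r(y))_{|y|=j}$.*

*Proof.* The normalized vector $\mathbf g_x[u0]$ is a Kronecker product of unit vectors $(\cos\alpha_i,\sin\alpha_i)$. We have
$$(\cos\alpha,\sin\alpha)R(\theta)=(\cos(\theta+\alpha),\sin(\theta+\alpha)).$$
The shifted angles in the subtree at $u1$ are still iid uniform. ∎

**Proposition C.3.** *There are variables $H_u$, depending only on $B[u]$, such that for $0\le k\le n$,*
$$\Gamma(B)=\max\Big(\Gamma_{n,k},\ \max_{|u|<n-k}d(u)H_u\Big),\qquad\Gamma_{n,k}=\max_{|u|=n-k}d(u)\,\Gamma(B[u]).\tag{C.1}$$
*The variable $\Gamma_{n,k}$ is nondecreasing in $k$, and $\Gamma_{n,0}=M_n(d)$. If $h=n-|u|$ and $K_{u,j}=\max_{|x|=|y|=j}f[u0](x)\langle x,y\rangle_u$, then*
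$$\frac{s(\theta_u)}2K_{u,h-1}\le H_u\le\frac1{c(\theta_u)}\Big(1+\sum_{j=0}^{h-1}K_{u,j}\Big).\tag{C.2}$$

*Proof.* Let $\Pi_k$ be the sum of $\mathbf f_x\mathbf g_x^T$ over the last $N-k$ words of length $n$. The active matrix after $k$ steps, padded with zeros and with rows in input order, is $\Pi_kB$. Every row of $U$ occurs in some active matrix, so $\Gamma(B)=\max_k\|\Pi_kB\|_{\max}$.

For $0\le k\le N/2$, we have $\Pi_k=\mathbf f_0\mathbf g_0^T\otimes\Pi_k[0]+\mathbf f_1\mathbf g_1^T\otimes\mathbf I$ and $\Pi_{N/2+k}=\mathbf f_1\mathbf g_1^T\otimes\Pi_k[1]$. Splitting the columns into halves gives
$$\Pi_kB=\Big[\ \mathbf b_0\otimes\Pi_k[0]B[0]\ \Big|\ \pm s\,\mathbf f_0\otimes\Pi_k[0]B[1]\pm c^{-1}\mathbf f_1\otimes B[1]\ \Big],\tag{C.3}$$
$$\Pi_{N/2+k}B=\Big[\ \mathbf 0\ \Big|\ \pm c^{-1}\mathbf f_1\otimes\Pi_k[1]B[1]\ \Big].$$
Let $H_\varnothing$ be the largest modulus of an entry in the right half of (C.3), over all $k\le N/2$. Then
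$$\Gamma(B)=\max\big(\kappa\,\Gamma(B[0]),\ c^{-1}\Gamma(B[1]),\ H_\varnothing\big).$$
Iterating gives (C.1) and the monotonicity.

It suffices to prove (C.2) at the root. Put $K=\max_k\|\Pi_k[0]B[1]\|_{\max}$. Then $sK\le H_\varnothing\le(1+K)/c$. The lower bound uses the pivot row of $R$, where $\mathbf f_0$ equals $1$ and $\mathbf f_1$ vanishes.

The consecutive differences of the $\Pi_k[0]$ are the matrices $\mathbf f_x[0]\mathbf g_x[0]^T$ with $|x|=n-1$. Hence $K_{\varnothing,n-1}\le2K$.

For the upper bound, a final segment of leaves is a disjoint union of full subtrees with roots at distinct depths, by the binary expansion of its length. Since $FG=\mathbf I$ in each subtree, the subtree with root $0x$ contributes $\mathbf f_x[0]\mathbf g_x[0]^T\otimes\mathbf I$ to $\Pi_k[0]$. The product of this matrix with $B[1]$ has column blocks
$$\pm\langle x,y\rangle_\varnothing\,\mathbf f_x[0]\otimes B[1y],\qquad|y|=|x|.$$
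Their entries are at most $K_{\varnothing,|x|}$ in modulus. So $K\le\sum_{j<n}K_{\varnothing,j}$. ∎

### C.2. Max-norm growth with partial pivoting

Here $c=\kappa$ and $f\equiv1$. Write $a_n=a_n(d)$. For $|u|=n-h$, define
$$J_u=\sum_{j=0}^{h-1}\sum_{|x|=|y|=j}\langle x,y\rangle_u^{12},\qquad\Delta_{n,k}=a_n^{-12}\sum_{h=k+1}^n(3h)^{12}\sum_{|u|=n-h}d(u)^{12}J_u.$$
The term $j=0$ shows that $J_u\ge1$. So (C.2) gives $H_u\le\sqrt2(1+hJ_u^{1/12})\le3hJ_u^{1/12}$, and
$$\max_{|u|<n-k}d(u)H_u\le a_n\Delta_{n,k}^{1/12}.\tag{C.4}$$

**Lemma C.4.** *We have $\lambda_d<12$. For $\varepsilon=\lambda_d/24$, the quantity $\sup_n\mathbb E\Delta_{n,k}^\varepsilon$ is finite and tends to $0$ as $k\to\infty$.*

*Proof.* Since $\kappa=\cos\phi$ with $\phi$ uniform on $[0,\pi/4]$, we have $\mathbb E\kappa^{-2j}=\frac4\pi\int_0^1(1+t^2)^{j-1}\,dt$. Thus
$$\mathbb E\kappa^{-4}=\frac{16}{3\pi},\qquad\mathbb E\kappa^{-8}=\frac{384}{35\pi}<3.493,\qquad8.58<\mathbb E\kappa^{-12}=\frac{18688}{693\pi}<8.59.$$
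Also $m_r(8)=35/64$ and $m_r(12)=231/512$. It follows that $m_d(8)\le m_r(8)+\mathbb E\kappa^{-8}<4.04$. Hence $m_d(8)^{3/2}<8.2<m_d(12)$, which forces $\lambda_d<12$.

For $p\le4$, we have $m_d(p)^{12/p}\ge8$, because $m_d\ge2$. For $p\ge4$, Jensen's inequality gives $m_d(p)^{12/p}\ge(\mathbb E\kappa^{-4})^3>4.89$. Therefore
$$\mu:=m_g(12)\,m_r(12)<9.59\cdot\frac{231}{512}<4.33<4.89<e^{12v_d}.\tag{C.5}$$

By Lemma C.2, $\mathbb EJ_u=\sum_{j<h}\mu^j\le h\mu^h$. Moreover, $J_u$ is independent of $\mathcal F_{n-h}$. Apply subadditivity of $t^\varepsilon$ to the sum over $h$, and then Jensen's inequality given $\mathcal F_{n-h}$:
$$\mathbb E\Delta_{n,k}^\varepsilon\le\sum_{h=k+1}^n\Big((3h)^{12}h\mu^h\frac{a_{n-h}^{12}}{a_n^{12}}\Big)^{\varepsilon}\ \mathbb E\Big(\sum_{|u|=n-h}\frac{d(u)^{12}}{a_{n-h}^{12}}\Big)^{\varepsilon}.$$
By Theorem A.1(2) and (A.1), this is at most $C\sum_{h>k}h^C(\mu e^{-12v_d})^{\varepsilon h}$. Now use (C.5). ∎

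*Proof of (2.1).* By (C.1), (C.4) and Lemma C.4, the sequence $\Gamma(B)/a_n$ is tight. Since $\Gamma_{n,k}\ge M_n(d)\asymp a_n$, the same results give
$$\lim_{k\to\infty}\ \sup_{n\ge k}\ \mathbb P(\Gamma(B)\ne\Gamma_{n,k})=0.\tag{C.6}$$

For fixed $k$ and $|u|=n-k$, we have $1\le\Gamma(B[u])\le2^{2^k}$. The lower bound follows from (C.1) and $d(1\cdots1)\ge1$. The upper bound holds because a GEPP step at most doubles the largest entry. Also $\hat b(0)=\hat b(1)$, whereas $\hat d(0)<\hat d(1)$ a.s. Lemma A.2 therefore gives constants $C_k>0$ with
$$\Big(\frac{\Gamma_{n,k}}{a_n(d)},\frac{\|B\|_{\max}}{a_n(b)}\Big)\Rightarrow\Big((C_kZ_d/\mathcal E)^{1/\lambda_d},\ (C_bZ_b/\mathcal E')^{1/\lambda_b}\Big).$$

The $C_k$ are nondecreasing because the $\Gamma_{n,k}$ are. They are bounded because $\Gamma_{n,k}\le\Gamma(B)$ and $\Gamma(B)/a_n$ is tight. By (C.6), the joint convergence persists with $\Gamma(B)$ in place of $\Gamma_{n,k}$ and $\lim_kC_k$ in place of $C_k$. Take the quotient, using $\|L\|_{\max}=1$. ∎

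### C.3. Max-norm growth without pivoting

**Proposition C.5.** *Using GENP, $v_g<v_{fg}+v_r$ and $\Gamma(B)\asymp a_n(fg)\,a_n(r)$.*

*Proof.* Let $0<p<1$, and put $X=\mathbb E(\kappa/c)^p$ and $Y=\mathbb Ec^{-p}$. Since $\kappa\ge2^{-1/2}$, we have $Y\le\sqrt2X$. Also
$$\mathbb E\ln\frac\kappa c=\frac2\pi\int_1^\infty\frac{\ln t}{1+t^2}\,dt=\frac2\pi\Big(1-\frac1{3^2}+\frac1{5^2}-\cdots\Big)>\frac12,$$
so $X\ge e^{p/2}$. Hence
$$\frac{m_{fg}(p)}{m_g(p)}=1+\frac{X-1}{1+Y}\ge1+\frac{1-e^{-p/2}}{1+\sqrt2}\ge1+0.16p.$$
Jensen's inequality gives $v_r\ge\mathbb E\ln\kappa\ge-\frac12\ln\mathbb E\kappa^{-2}=-\frac12\ln(4/\pi)$. So $e^{-pv_r}\le(4/\pi)^{p/2}\le1+0.13p$, and therefore $m_g(p)<m_{fg}(p)e^{pv_r}$.

Take $p=\lambda_{fg}$ and use continuity. There is $0<q<\lambda_{fg}$ with
$$m_d(q)\le m_g(q)<e^{q(v_{fg}+v_r)}.\tag{C.7}$$
This proves the first claim and shows that $v_{fg}+v_r>0$. Put $A_n=a_n(fg)a_n(r)$.

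For the lower bound, choose the word $x$ of length $n-1$ that maximizes $(fg)[0](x)$. By Lemma C.2, $K_{\varnothing,n-1}$ is at least $M_{n-1}(fg)[0]$ times a variable distributed as $M_{n-1}(r)$. Then (A.2) and (C.2) give $\Gamma(B)\ge H_\varnothing\gtrsim A_n$.

For the upper bound, replace the maximum over $x$ in $K_{u,j}$ by a sum. By Lemma C.2, the mean of $K_{u,j}$ given the subtree at $u0$ is at most
$$\mathbb EM_j(r)\sum_{|x|=j}(fg)[u0](x).$$
Since $q<\lambda_{fg}<1<\lambda_r$, Jensen's inequality and Theorem A.1(2) give $\mathbb EK_{u,j}^q\le CA_j^q$. The angle $\theta_u$ is independent of the $K_{u,j}$, and $\mathbb Ec^{-q}<\infty$. As $A_j$ grows exponentially, (C.2) gives $\mathbb EH_u^q\le CA_{n-|u|}^q$.

Now apply (C.1) with $k=0$. Since $d(u)$ is independent of $H_u$,
$$\mathbb E\,\Gamma(B)^q\le C\sum_{j=0}^nm_d(q)^jA_{n-j}^q\le CA_n^q,$$
where the last step uses (A.1) and (C.7). ∎

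### C.4. Row sums

For any word $x$, define
$$\eta(x)=\Big(\frac\pi4\Big)^{|x|}\sum_{|y|=|x|}\frac{|\mathbf g_x^T\mathbf b_y|}{g(x)}.$$
By Lemma C.1,
$$\|U\|_\infty=\Big(\frac4\pi\Big)^n\max_{|x|=n}g(x)\eta(x),\qquad\||L||U|\|_\infty=\Big(\frac4\pi\Big)^n\max_{|i|=n}\sum_{|x|=n}|(\mathbf f_x)_i|\,g(x)\eta(x).\tag{C.8}$$
Put $\Lambda_n=\max_{|i|=n}\sum_{|x|=n}|(\mathbf f_x)_i|\,g(x)$.

**Lemma C.6.** *Using GENP or GEPP:*

1. *$\epsilon_k=\sup_{|x|\ge k}|\eta(x)-\eta(x|k)|$ is a.s. finite and tends a.s. to $0$;*
2. *$(\pi/4)^n\|B\|_\infty$ converges a.s. to a limit in $(0,\infty)$;*
3. *$\|U\|_\infty/\|B\|_\infty\asymp a_n(g)$ and $\Lambda_{n-1}[0]\lesssim\rho_o(B)\lesssim\Lambda_n$.*

*Proof.* Let $|x|=j$ and $a\in\{0,1\}$. Put $\alpha_y=|\mathbf g_x^T\mathbf b_y|/g(x)$. The $\mathbf b_y$ with $|y|=j$ form an orthonormal basis, so $\sum_y\alpha_y^2=1$. If $\mathbf q$ is the unit vector along $\mathbf g_a(\theta_x)$, then
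$$\eta(xa)-\eta(x)=\Big(\frac\pi4\Big)^j\sum_{|y|=j}\alpha_y\Big(\frac\pi4\|R(\theta_y)^T\mathbf q\|_1-1\Big).$$
The factors in parentheses inside the sum have modulus at most $1$. Given $\mathcal F_j$ and $\theta_x$, those with $y\ne x$ are independent and centered, since $\mathbb E(|\cos\theta|+|\sin\theta|)=4/\pi$. Bounding the term $y=x$ separately, (A.3) gives
$$\mathbb E\max_{x,a}|\eta(xa)-\eta(x)|\le C\sqrt{j+1}\,(\pi/4)^j.$$
This is summable in $j$, which proves part 1.

The same estimate holds with standard basis vectors in place of the $\mathbf g_x$. Hence $(\pi/4)^n\|B\|_\infty$ converges a.s. to a finite limit. Moreover, the normalized first row sum
$$W_n=(\pi/4)^n\sum_{|y|=n}r(y)$$
converges a.s. and in $L^1$, to a limit of mean $1$. Splitting at the root shows that the probability $p_0$ that this limit vanishes satisfies $p_0=p_0^2$. So $p_0=0$, which proves part 2.

The upper bounds in part 3 follow from (C.8), (A.2) and $\sup\eta\le1+\epsilon_0$. For the lower bounds, let $(\omega_x)_{|x|=n-1}$ be probability weights determined by $B[0]$. Keeping only the right half of the columns gives $\eta(0x)\ge\frac\pi4s(\theta_\varnothing)\widetilde W_x$. By Lemma C.2, each $\widetilde W_x$ has the law of $W_{n-1}$ given $B[0]$. Markov's inequality yields
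$$\mathbb P\Big(\sum_x\omega_x\widetilde W_x<\frac t2\Big)\le\mathbb P\Big(\sum_x\omega_x\mathbf 1_{\{\widetilde W_x<t\}}>\frac12\Big)\le2\,\mathbb P(W_{n-1}<t).$$
Thus $\sum_x\omega_x\eta(0x)\gtrsim1$.

For $\|U\|_\infty$, put all the weight on a maximizer of $g[0]$. For $\rho_o$, take $\omega_x$ proportional to $|(\mathbf f_x[0])_{i'}|\,g[0](x)$, where $i'$ attains $\Lambda_{n-1}[0]$. In (C.8), use the row $i$ obtained by prefixing $i'$ with the pivot row of $R(\theta_\varnothing)$. ∎

*Proof of Theorem 2.4.* Lemma C.1 shows that GENP succeeds a.s., and that
$$M_n(f)=\|L\|_{\max}\le\|L\|_\infty\le\sum_{|x|=n}f(x),\qquad M_n(fg)\le\Lambda_n\le\sum_{|x|=n}(fg)(x).$$
Since $\lambda_f,\lambda_{fg}<1$, Theorem A.1(2) applies with $p=1$. With (A.2), it gives $\|L\|_{\max}\asymp\|L\|_\infty\asymp a_n(f)$ and $\Lambda_n\asymp a_n(fg)$. Also $\|B\|_{\max}\asymp a_n(b)$. Combine these with Proposition C.5 and Lemma C.6(3). ∎

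Under GEPP, the row sums of $L$ are governed by averaging. Let $\gamma\in\{0,1\}$. Let $\psi\ge0$ be an $\mathcal F_k$-measurable function on words of length $k$, bounded by a constant. For $|i|=j\ge k$, put
$$S^\psi_\gamma(i)=\beta_\gamma^{-j}\sum_{|x|=j}|(\mathbf f_x)_i|\,g(x)^\gamma\,\psi(x|k).$$

**Lemma C.7.** *Using GEPP, $\max_{|i|=n}S_\gamma^\psi(i)$ converges a.s. to a finite limit. For $\psi=1$ the limit is a.s. positive. In particular, $\|L\|_\infty/\beta_0^n$ and $\Lambda_n/\beta_1^n$ converge a.s. to limits in $(0,\infty)$.*

*Proof.* Passing from $i$ to $ia$ multiplies the contribution of $x$ by $\xi_x/\beta_\gamma$. Here $\xi_x=1$ if $a$ is the pivot row of $R(\theta_x)$, and otherwise $\xi_x=s/c+c^{-\gamma}$, evaluated at $\theta_x$. The pivot row is uniform and independent of $c$, so
$$\mathbb E\xi_x=\frac12+\frac2\pi\int_0^{\pi/4}(\tan\phi+\sec^\gamma\phi)\,d\phi=\beta_\gamma.$$
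Also $|\xi_x/\beta_\gamma-1|\le1$.

Let $S_j^*=\max_{|i|=j}S_\gamma^1(i)$. Since $|(\mathbf f_x)_i|\le1$, the squares of the terms of $S_\gamma^\psi(i)$ sum to at most $C\beta_\gamma^{-j}M_j(g)^\gamma S_j^*$. Moreover, $\mathbb EM_j(g)\le m_g(8)^{j/8}\le1.21^j$, because $m_g(8)<4.493$. Apply (A.3) given $\mathcal F_j$, followed by the Cauchy–Schwarz inequality:
$$\mathbb E\max_{i,a}|S_\gamma^\psi(ia)-S_\gamma^\psi(i)|\le C\sqrt{j+1}\,\Big(\frac{1.21^\gamma}{\beta_\gamma}\Big)^{j/2}(\mathbb ES_j^*)^{1/2}.\tag{C.9}$$

Since $\beta_0>1$ and $\beta_1>1.28$, the coefficient $\delta_j$ of $(\mathbb ES_j^*)^{1/2}$ is summable. Take $\psi=1$ and note that $\mathbb ES_j^*\ge1$. Then $\mathbb ES_{j+1}^*\le(1+\delta_j)\mathbb ES_j^*$, so $\mathbb ES_j^*$ is bounded. Hence (C.9) is summable for every $\psi$, which proves convergence.

In particular, $S_\gamma^1(0\cdots0)$ converges a.s. and in $L^1$ to a limit of mean $1$. Splitting at the root according to its pivot row, the probability $p_0$ that this limit vanishes satisfies $p_0=(p_0+p_0^2)/2$. So $p_0=0$. ∎

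*Proof of (2.2).* Let $\psi$ be the restriction of $\eta$ to words of length $k$. It is $\mathcal F_k$-measurable and bounded by $2^{k/2}$. By (C.8),
$$\Big|\Big(\frac\pi{4\beta_1}\Big)^n\||L||U|\|_\infty-\max_{|i|=n}S_1^\psi(i)\Big|\le\epsilon_k\,\frac{\Lambda_n}{\beta_1^n}.$$
Let $n\to\infty$ and then $k\to\infty$. Lemmas C.6 and C.7 show that $\rho_o(B)/\beta_1^n$ converges a.s. to a finite limit $\Omega_o$. It is a.s. positive by Lemma C.6(3).

Next, $D_n=\beta_0^{-n}\|L\|_\infty/((\pi/4)^n\|B\|_\infty)$ converges a.s. to some $D\in(0,\infty)$, and
$$\frac{\rho_\infty(B)}{\beta_0^na_n(g)}=D_n\max_{|x|=n}\frac{g(x)\eta(x)}{a_n(g)}.$$
Replace $D_n$ by $D_k$ and $\eta(x)$ by $\eta(x|k)$. Since $M_n(g)/a_n(g)$ is tight, the error tends to $0$ in probability as $k\to\infty$, uniformly in $n\ge k$.

Given $\mathcal F_k$, the modified variable is a maximum of $2^k$ independent terms. Apply (A.2) to each, with $\lambda=\lambda_g$. The distribution function at $t>0$ tends to
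$$\mathbb E\exp\Big(-C_gt^{-\lambda}D_k^\lambda\sum_{|u|=k}\eta(u)^\lambda\,\hat g(u)Z_g[u]\Big).$$
By Theorem A.1(1), the numbers $\hat g(u)Z_g[u]$ are the cylinder masses of a finite measure $\nu$ on infinite words, the critical measure described in [8]. By Lemma C.6(1), the functions $x\mapsto\eta(x|k)$ converge uniformly on infinite words to a bounded function $\eta_\infty$. Letting $k\to\infty$ proves the convergence, with
$$\Omega_\infty=D\Big(C_g\int\eta_\infty^\lambda\,d\nu\Big)^{1/\lambda}.$$
Lemmas C.6(3) and C.7 give $\rho_\infty(B)\gtrsim\beta_0^na_n(g)$, so $\Omega_\infty>0$ a.s. This completes the proof of Theorem 2.3. ∎

### C.5. Growth outside the final factor

Let $U^{\langle m\rangle}$ be the upper factor of the butterfly matrix formed from the first $m$ generations of angles. By Lemma C.1, $U$ consists of the blocks
$$U^{\langle m\rangle}_{xy}\,G[x]B[y],\qquad|x|=|y|=m.\tag{C.10}$$
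After a multiple of $2^{n-m}$ steps, $\Pi_k$ is the Kronecker product of a projector for the truncated matrix with $\mathbf I$. So the active matrix at the start of block $x$ contains the block $U^{\langle m\rangle}_{xy}B[y]$, and
$$\Gamma(B)\ge|U^{\langle m\rangle}_{xy}|\,\|B[y]\|_{\max}.\tag{C.11}$$

Let $\mathcal A_n$ be the set of angle vectors in $(-\pi/4,\pi/4)^{N-1}$ for which GEPP has $\Gamma(B)>\|U\|_{\max}$.

**Lemma C.8.** *For $n\ge8$ the set $\mathcal A_n$ is open and nonempty. The supremum of $\|U\|_{\max}$ on $\mathcal A_n$ tends to infinity with $n$.*

*Proof.* On the open cube, GEPP agrees with GENP. The GENP formulas remain valid and continuous on the closed cube. Thus $\mathcal A_n$ is open, and for $n=8$ it suffices to give a GENP example in the closed cube.

We first make one off-diagonal entry of $U^{\langle6\rangle}$ dominant. Let $x=001111$ and $y=100000$. Assign the angle $\pi/4$ to the six proper prefixes of $x$, including the empty word. Assign $-\pi/4$ to $10$, $100$, $1000$ and $10000$, and assign $0$ to all other words of length less than $6$. Then
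$$\mathbf g_x=(1,0)^{\otimes2}\otimes(1,1)^{\otimes4},\qquad\mathbf b_y=2^{-5/2}(1,1)\otimes(1,0)\otimes(1,1)^{\otimes4},$$
so $U^{\langle6\rangle}_{xy}=\sqrt8$.

Every other entry has modulus at most $2$. Indeed, row $z$ has squared Euclidean norm $g(z)^2$. If $z_1=0$, this is divided equally between the two halves of the row. There are three cases.

- If $z_1=1$, then $g(z)^2\le4$.
- If $z_1=0$ and $z\ne x$, then $g(z)^2\le8$.
- If $z=x$, then $g(z)^2=16$. The entry at $y$ exhausts the right half, and the left half contains $U^{\langle6\rangle}_{xx}=2$.

Now add two generations. For small $\phi>0$, take
$$B[x]=R(\phi)\otimes\mathbf I_2,\qquad B[y]=(R(-\phi)\otimes\mathbf I_2)(R(\phi)\oplus\mathbf I_2),$$
and $B[z]=\mathbf I_4$ for all other words of length $6$. With $c=\cos\phi$ and $s=\sin\phi$, we have $\|B[y]\|_{\max}=c$ and
$$G[x]B[y]=\begin{bmatrix}c\,R(\phi)&-s\,\mathbf I_2\\2s\,R(\phi)&(c-s^2/c)\,\mathbf I_2\end{bmatrix}.$$
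For small $\phi$, all entries of this matrix have modulus less than $c$. The other blocks (C.10) have entries of modulus at most $2+o(1)$ as $\phi\to0$. Hence (C.11) gives $\|U\|_{\max}<\sqrt8\,c\le\Gamma(B)$, and $\mathcal A_8$ is nonempty.

Finally, replacing $B$ by $R(\pi/6)\otimes B$ multiplies $\|U\|_{\max}$ by $2/\sqrt3$. By (C.1), it multiplies $\Gamma$ by at least as much. The remaining claims follow by induction. ∎

*Proof of Theorem 2.5.* For part 2, Lemma C.1 gives $\|U\|_{\max}\le M_n(g)\asymp a_n(g)$. Proposition C.5 then proves the claim for any $\delta<(v_{fg}+v_r-v_g)/\ln2$.

For part 1, Lemma C.8 gives positive probability for each $n\ge8$. It remains to find a uniform bound for large $n$. Write $a_m=a_m(d)$.

The diagonal entries of $U^{\langle m\rangle}$ have moduli $d(x)$. The entry at $(u0x,u1y)$ has modulus at most $d(u)\langle x,y\rangle_u$. Therefore
$$a_m^{-12}\sum_{x,y}|U_{xy}^{\langle m\rangle}|^{12}\le\sum_{|x|=m}(d(x)/a_m)^{12}+\Delta_{m,0}.$$
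By Theorem A.1(2), Lemma C.4 and (A.2), there is $T\ge1$ such that, for every $m$, the event
$$M_m(d)\ge a_m/T,\qquad\sum_{x,y}|U_{xy}^{\langle m\rangle}|^{12}\le(Ta_m)^{12}\tag{C.12}$$
has probability at least $1/2$.

Use Lemma C.8 to fix $k$ and a nonempty open set $\mathcal A\subset\mathcal A_k$ on which $\|U\|_{\max}>2T^2$. Let $n=m+k$. Under GEPP, all entries of $G[x]$ and $B[y]$ have modulus at most $1$, so always $\|G[x]B[y]\|_{\max}\le2^k$. For the same reason, there is a neighborhood $\mathcal N$ of the zero angle vector such that $\|G[x]B[y]\|_{\max}\le2$ whenever one of the two subtrees has its angles in $\mathcal N$.

Condition on $\mathcal F_m$ and assume (C.12). Call an entry of $U^{\langle m\rangle}$ *large* if its modulus exceeds $2^{-k}a_m$. There are at most $(2^kT)^{12}$ large entries. Let $z$ maximize $d$ among words of length $m$. Require that:

- the subtree at $z$ has its angles in $\mathcal A$;
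- the subtree at every other row or column index of a large entry has its angles in $\mathcal N$.

These are boundedly many independent conditions. Their conditional probability is bounded below by a positive constant that does not depend on $m$.

When they hold, every block (C.10) other than $(z,z)$ has max-norm at most $2Ta_m$. The block $(z,z)$ has max-norm $d(z)\|U[z]\|_{\max}>2Ta_m$. By (C.1),
$$\|U\|_{\max}=d(z)\|U[z]\|_{\max}<d(z)\,\Gamma(B[z])\le\Gamma(B).\qquad∎$$
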